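# $\mathcal X$-Armed Bandits: The Replications Needed to Optimize Quantiles and CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StoROO algorithm of Torossian, Garivier and Picheny optimizes a quantile or the CVaR of a stochastic black box to accuracy $\epsilon$ by sampling the same points about $\epsilon^{-2}$ times. The mean can be optimized equally fast without sampling any point twice. We prove that, under the assumptions of StoROO, this is impossible for both risks, and we find the exact trade-off. With budget $T$ and at most $m$ samples per point, the minimax simple regret is of order $m^{-1/2}\min(m,\log T)^{-3/2}$ whenever $m$ is polynomially smaller than what StoROO uses. For the CVaR, every algorithm with a polynomial budget must moreover replicate as many points as StoROO does, and as often up to logarithmic factors.

## 1. Introduction

Let $\mathcal X=[0,1]^D$, and let a black box answer each query $x\in\mathcal X$ with an independent draw from an unknown law $P_x$ on $[0,1]$. Given a functional $\psi$, the objective is $g(x)=\psi(P_x)$, with maximum $g^*=g(x^*)$. A possibly randomized strategy makes at most $T$ sequential queries, returns a point $\hat x$, and incurs the simple regret $r_T=g^*-g(\hat x)$.

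For the mean, hierarchical methods such as HOO (Bubeck et al., 2011) and StoOO (Munos, 2014) need only the smoothness of $g$ at $x^*$. Torossian et al. (2019) extended StoOO to risk measures. For quantiles and CVaR, their algorithm StoROO has regret $O((\log T/T)^{1/(d+2)})$, where $d$ is the near-optimality dimension. This is the rate known for the mean. To reach regret $\epsilon$, their analysis allots about $\epsilon^{-2}\log T$ *replications* to each of $\epsilon^{-d}$ points.

Replications are a resource in their own right, since an experimental unit may support few measurements and a setting may not be exactly reproducible. HOO needs none. Picheny et al. (2022) designed a model-based method to avoid them for quantiles and expectiles. Dey et al. (2026) share information between points for distorted risks, assuming that the noise laws are known or belong to a known class. We ask how far replications can be reduced under the assumptions of StoROO alone.

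The answer is the same for both risks. With any budget $\epsilon^{-s}$, $s>d+2$, the number of replications needed is of order
$$\epsilon^{-2}/\log^{3}(1/\epsilon),$$
and with an unlimited budget it is of order $\epsilon^{-1/2}$. For the CVaR, a failure at $m=1$ is suggested by its non-elicitability (Gneiting, 2011). Quantiles are elicitable, and their lower bound comes from a different mechanism.

The closest rates concern mixtures of binomials with $m$ trials. From $T$ units, the mixing law can be learned in Wasserstein distance at rate $(m\min(m,\log T))^{-1/2}$ when $m$ is not too large (Tian et al., 2017; Vinayak et al., 2019). Our rate is smaller by a factor $\min(m,\log T)$, so neither their bounds nor their hard instances settle the present question. We use the standard tools of that literature: moment matching (Lepski et al., 1999; Cai and Low, 2011), and unbiased estimation of a polynomial after a pilot step (Jiao et al., 2015; Wu and Yang, 2016). Other borrowed ideas are credited where they appear.

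Section 2 states the main result and Section 3 gives the generic part of the analysis. Sections 4 and 5 treat quantiles and CVaR. The proofs are in the Appendix.

## 2. Problem setup

### 2.1 Regularity assumptions

We use the sup norm on $\mathcal X$. An *environment* is a measurable family $(P_x)$ satisfying the two assumptions of Torossian et al. (2019). We write the second with coverings instead of packings, and take $0\le d\le D/\gamma$.

**Assumption 1.** For some maximizer $x^*$ and all $x$, $\;g(x)\ge g^*-\beta\|x-x^*\|^\gamma$.

**Assumption 2.** For all $\epsilon\in(0,1]$, the set $\mathcal X_\epsilon=\{g\ge g^*-\epsilon\}$ is covered by $C_0\epsilon^{-d}$ balls of radius $\epsilon^{1/\gamma}$.

Fix $\tau\in(0,1)$ and put $\bar\tau=\min(\tau,1-\tau)$. For a law with distribution function $F$, we consider two functionals.

*Quantile.* Here $\psi=q=\inf\{y:F(y)\ge\tau\}$. For a given $\bar f\in(0,\bar\tau]$, every $P_x$ must satisfy
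$$F(q+u)\ge\tau+\bar f u\qquad(0\le u\le1).\tag{1}$$
This follows from the density lower bound used for StoROO.

*CVaR.* Here $\psi=1-\mathrm{CVaR}_\tau\in[0,1]$, where
$$\mathrm{CVaR}_\tau=\min_{z\in[0,1]}\Lambda_F(z),\qquad \Lambda_F(z)=z+\frac{\mathbb E(Y-z)^+}{1-\tau}.$$

All laws in our lower bounds have a density that is bounded below on an interval and vanishes outside it. The guarantees of StoROO therefore apply to them.

### 2.2 Replications and minimax regret

Fix $\eta\in(0,1/3]$. Let $\mathcal R(T,m)$ be the infimum of the $\epsilon$ for which some strategy with budget $T$, sampling no point more than $m$ times, has $\mathbb P(r_T>\epsilon)\le\eta$ in every environment.

We assume that $C_0$ exceeds a constant depending on $D,\beta,\gamma$. The letters $c,C$ denote positive constants that depend only on the fixed parameters above and may change from line to line. Throughout, $m\ge1$, $T\ge20$, and
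$$k=\min\{m,\lceil\log T\rceil\},\qquad \omega=m^{-1/2}k^{-3/2},\qquad w=\frac{\bar\tau}{100}\sqrt{k/m}.$$

**Theorem 1.** *For both the quantile and the CVaR, $\mathcal R(T,m)\ge c\,\omega$. Conversely, for every $\alpha<2/(d+2)$ there is $C_\alpha$ such that $\mathcal R(T,m)\le C_\alpha\,\omega$ whenever $m\le T^\alpha$.*

The exponent $2/(d+2)$ is where the cap stops mattering. Indeed, the proof also gives $\mathcal R(T,m)\le C\big((\log T/T)^{1/(d+2)}+m^{-1/2}\big)$ for all $m$ and $T$.

## 3. Optimization with limited replications

### 3.1 The algorithm

With $m$ samples, $g(x)$ cannot be estimated more accurately than $m^{-1/2}$. We therefore replace confidence bounds at the center of a cell by a statistic that can be averaged over the cell.

**Definition 2.** A *gap statistic* of accuracy $\epsilon$, with parameters $n,V,\kappa\ge1$, is a family $(Z_\theta)_{\theta\in[0,1]}$ of functions of $n$ independent outputs with the following property. For every admissible law $P$ and every $\theta\ge\psi(P)$, writing $\Gamma=\theta-\psi(P)$:

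1. $\mathbb EZ_\theta\ge0$ and $\mathbb EZ_\theta^2\le V$;
2. $\mathbb EZ_\theta\le1$ if $\Gamma\le\epsilon$;
3. $\mathbb EZ_\theta\ge6/\eta$ if $\Gamma>\kappa\epsilon$.

To *test* a cell, draw $G$ groups of $\lceil4V\rceil$ independent uniform points in it and sample each point $n$ times. The cell *passes at $\theta$* if the average of $Z_\theta$ is at most $2$ in a majority of the groups. The same samples serve for all $\theta$.

**Algorithm 1.** Given $\epsilon\le\min(1,\beta)$, put $\epsilon_h=\beta2^{-\gamma h}$ and $H=\max\{h:\epsilon_h\ge\epsilon\}$. Cells of depth $h$ are dyadic cubes of side $2^{-h}$, and the root is active. For $h=0,\dots,H$:

1. Test the active cells of depth $h$ with accuracy $2\epsilon_h$. Let $\theta_h$ be the largest element of $\{1-i\epsilon_h:i\ge0\}\cap[0,1]$ at which one of them passes.
2. If $h=H$, return a uniform point of a cell that passes at $\theta_H$.
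3. Otherwise, test the active cells again with accuracy $(2\kappa+1)\epsilon_h$, and activate the children of those that pass at $\theta_h$.

If no cell passes or the budget runs out, an arbitrary point is returned.

### 3.2 Analysis of the algorithm

**Proposition 3.** *Suppose that for every $\epsilon'\ge\epsilon$ there is a gap statistic of accuracy $\epsilon'$, with a common $\kappa\le C$, with $n\le m$, and with $nV\le B\max(1,\epsilon'^{-2})$. Run Algorithm 1 with $G=\lceil C\log(2/\epsilon)\rceil$ and budget $CB\epsilon^{-d-2}\log(2/\epsilon)$. Then almost surely no point is sampled more than $m$ times, and the regret is at most $C\epsilon$ with probability at least $1-\eta$.*

For the mean, $Z_\theta=(\theta-Y)/\epsilon$ recovers the rate of StoROO with $m=1$. For quantiles whose densities also have a known upper bound $f_+$, so does $Z_\theta=(\mathbf 1_{Y\le\theta}-\tau)/(f_+\epsilon)$.

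In general, our statistics estimate polynomials in $F$. Fix an integer $K\ge1$ and numbers $W>0$, $A\ge1$, and put $n_0=\lceil A/W^2\rceil$. Split $2Kn_0$ outputs into a *pilot* of size $Kn_0$ and $K$ blocks of size $n_0$. Let $\hat F_0,\dots,\hat F_K$ be their empirical distribution functions, and set
$$\xi=\|\hat F_0-F\|_\infty/W.$$

A *coordinate* is a functional $u(F)=a+W^{-1}\int\phi\,dF$ with $0\le\phi\le1$. Let $\Pi$ be a polynomial of degree at most $K$ in coordinates that may depend on the pilot. Its *block estimate* evaluates the $i$-th factor of each monomial at $\hat F_i$. We write $|\Pi|_1$ for the sum of the absolute values of its coefficients.

**Lemma 4.** *(a) Given the pilot, the block estimate is unbiased and has $L^2$ norm at most $|\Pi|_1(1+\max_u|u(F)|)^K$.*

*(b) For $B\ge1$ and $\zeta\in(0,1)$, there is $A=A(B,\zeta)$ such that every statistic $S$ with $\mathbb E[S^2\mid\text{pilot}]\le(B(1+\xi))^{2K}$ satisfies*
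$$\mathbb P(\xi>\tfrac14)\le\zeta,\qquad \mathbb E\big[|S|\mathbf 1_{\xi>1/4}\big]\le\zeta,\qquad\mathbb ES^2\le(2B)^{2K}.$$

### 3.3 Tools for the lower bounds

Consider laws $P_{x,U}$ indexed by a point $x$ and a random *mark* $U$. Suppose that every measurable assignment of marks to points gives an environment, always with the same $g^*$. In the *marked experiment*, a point receives an independent mark when it is first sampled or returned, and it keeps that mark.

**Lemma 5.** *If a strategy has $\mathbb P(r_T>\epsilon)>1/3$ in the marked experiment, then the same holds in some fixed environment.*

**Lemma 6.** *Let $(Q_t)$ be laws with $dQ_t/dQ_0=1+h_t$, where $|h_t|\le0.08\sqrt{k/m}$ and $h_t(y)$ is a polynomial in $t$ of degree at most $r$. If two priors $\pi,\pi'$ have the same moments up to order $rk$, then*
$$\mathrm{TV}\Big(\int Q_t^{\otimes m}d\pi(t),\int Q_t^{\otimes m}d\pi'(t)\Big)\le T^{-2}.$$

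## 4. Optimizing quantiles

### 4.1 Lower bound

Give each point a type $t$, meaning that its output falls below a critical value with probability $\tau+t$. Points with $t\le0$ are good, and points with $t>0$ have a lower quantile. Near $x^*$ all points are good.

We build a decoy region of bad points, mixed with a few good ones that make the two regions look alike. The strategy must also be unable to pick out these few points. This is the purpose of the exponential weights in (2). The nodes are placed at squares, as in the dual polynomial for OR of Špalek (2008).

**Proposition 7.** *Let $0<s\le1/40$, $t_*=sw/k^2$ and $t_j=-wj^2/k^2$. There are priors $\pi_{\rm good}$ on $\{t_0,\dots,t_k\}$ and $\pi_{\rm bad}$ on $\{t_*,t_1,\dots,t_k\}$ that have the same moments up to order $k$ and satisfy*
$$\sum_{j=1}^k\frac{\pi_{\rm bad}(t_j)}{\pi_{\rm bad}(t_*)}\,e^{j^2/(2k)}\le\frac1{10}.\tag{2}$$

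**Theorem 8.** *For every strategy with budget $T$ that samples no point more than $m$ times, there is a quantile environment in which $\mathbb P(r_T>c\,\omega)>1/3$. This environment satisfies Assumption 2 with $d=0$.*

### 4.2 A matching statistic

A Chebyshev polynomial of degree $\ell$ detects an excursion of relative size $\ell^{-2}$ beyond the end of an interval. Wu and Yang (2019) use this effect to estimate support sizes.

**Proposition 9.** *For every $\epsilon>0$ and integer $\ell\ge1$, the quantile has a gap statistic of accuracy $\epsilon$ with $\kappa=2+24/(\eta\bar f)$ and*
$$n\le C(\ell+\epsilon^{-2}\ell^{-3}),\qquad V\le e^{C\ell}.\tag{3}$$

## 5. Optimizing CVaR

### 5.1 Lower bound

For the CVaR, we find mixtures that look alike although each is carried by a single level set. The decoys then contain no good point at all.

**Proposition 10.** *There are laws $(Q_t)_{t\in[0,1]}$ on $[0,1/2]$ that satisfy the hypothesis of Lemma 6 with $r=2$, numbers $a_0$ and $\omega_0\ge c\,\omega$, and priors $(\pi_a)_{0\le a\le\omega_0}$ such that:*

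1. *all the $\pi_a$ have the same moments up to order $2k$;*
2. *$\mathrm{CVaR}_\tau(Q_t)=a_0-a$ on the support of $\pi_a$.*

When $k=m$, the resulting mixtures of $m$-samples are equal. This is the obstruction to elicitation from $m$ observations identified by Casalaina-Martin et al. (2017).

The next theorem places no restriction on the strategy.

**Theorem 11.** *Let $0<\epsilon\le c\,\omega$. For every strategy with budget $T$, there is a CVaR environment in which, with probability greater than $1/3$, either $r_T>\epsilon$ or at least $c\,\epsilon^{-d}$ points are each sampled more than $m$ times. Its objective $g$ is continuous, and globally $\gamma$-Hölder if $\gamma\le1$.*

Suppose that a strategy reaches a small regret $\epsilon$ with probability $3/4$ in every environment, with a budget polynomial in $1/\epsilon$. By Theorem 11, in some environment and with probability at least $1/12$, it samples $\Omega(\epsilon^{-d})$ points $\Omega(\epsilon^{-2}/\log^3(1/\epsilon))$ times each. Both the budget of StoROO and the shape of its design are thus forced, up to logarithmic factors.

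### 5.2 A matching statistic

When $\theta\ge\psi(P)$, the gap $\Gamma$ is the minimum of the nonnegative convex function $\theta-1+\Lambda_F$. The minimizer is unknown and changes with $x$. The following result shows that locating it costs only a constant factor in the degree.

**Proposition 12.** *Let $\zeta\in(0,1/2)$, let $\ell\ge1$ be an integer and put $\sigma=1/(4\ell^2)$. There are an integer $1\le K\le C_\zeta\ell$ and a polynomial $\Pi$ in finitely many values of a function $v$, with degree at most $K$ and $|\Pi|_1\le36^K$, such that for every continuous convex $v:[0,1]\to[0,1]$,*
$$0\le\Pi(v)\le1,\qquad \Pi(v)\ge1-\zeta\ \text{ if }\min v\le\sigma,\qquad\Pi(v)\le\zeta\ \text{ if }\min v\ge3\sigma.$$

We obtain $\Pi$ as the acceptance probability of a randomized search. This device is borrowed from the polynomial method (Beals et al., 2001), and the coins of the search imitate amplitude estimation (Brassard et al., 2002).

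**Proposition 13.** *For every $\epsilon>0$ and integer $\ell\ge1$, the CVaR has a gap statistic of accuracy $\epsilon$ that satisfies (3), with $\kappa=3$.*

## 6. Conclusion

The mean, quantiles and CVaR share the same regret bound, but the two risks need replications to attain it. With a polynomial budget, the replications of StoROO can be reduced by logarithmic factors only. Algorithm 1 shows that our bound is sharp; its constants are too large for practical use.

The lower bounds use the fact that StoROO assumes no regularity of $x\mapsto P_x$. For quantiles they also use a discontinuous objective and the absence of an upper bound on the densities. Any replication-free guarantee must therefore add an assumption. We leave open the optimal dependence on $\tau$ and $\eta$, and the logarithmic factors when $m=T^{2/(d+2)-o(1)}$.

## Appendix A

We put $b=\min(1/4,\beta/2)$ and write $\mathrm{Ch}_j$ for the Chebyshev polynomial of degree $j$. The roots of $\mathrm{Ch}_j(2u\pm1)$ are real and all of one sign, so
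$$|\mathrm{Ch}_j(2u\pm1)|_1=\mathrm{Ch}_j(3)\le6^j.\tag{4}$$

### A.1 Proofs for the generic analysis

**Proof of Proposition 3.** The sampled points are almost surely distinct, which gives the bound on replications.

Fix a cell and $\theta\ge g^*$. Let $\mu$ be the mean of $Z_\theta$ at a uniform point of the cell. A group average has variance at most $1/4$. By the inequalities of Chebyshev and Hoeffding, except with probability $e^{-G/8}$, the cell passes if $\mu\le1$ and fails if $\mu\ge3$.

Draw in advance the samples for both tests in every cell of depth at most $H$. There are at most $C\epsilon^{-D/\gamma-1}$ triples (cell, test, threshold). So with probability at least $1-\eta/2$, all decisions at thresholds $\theta\ge g^*$ are correct. On this event, a test of accuracy $\epsilon'$ at such a threshold has two properties:

- a cell on which $g\ge\theta-\epsilon'$ passes;
- in a cell that passes, the set $\{g<\theta-\kappa\epsilon'\}$ has relative volume at most $\eta/2$, by Markov's inequality.

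Suppose that the cell of depth $h$ containing $x^*$ is active. On it $g\ge g^*-\epsilon_h$, so it passes in step 1 at the smallest grid value that is at least $g^*$. Hence $\theta_h\ge g^*$. A cell that passes at $\theta_h$ contains a point with $g\ge\theta_h-2\kappa\epsilon_h$, so $\theta_h\le g^*+2\kappa\epsilon_h$. The cell of $x^*$ therefore passes in step 3. By induction it is active at every depth.

Every cell that passes in step 3 meets $\mathcal X_{\kappa(2\kappa+1)\epsilon_h}$. By Assumption 2 there are at most $C\epsilon_h^{-d}$ such cells. The number of samples is thus at most
$$\sum_{h\le H}C\epsilon_h^{-d}\,GB\,\epsilon_h^{-2}\le CB\epsilon^{-d-2}\log(2/\epsilon).$$
Finally, with conditional probability at least $1-\eta/2$, we have $g(\hat x)\ge\theta_H-2\kappa\epsilon_H\ge g^*-C\epsilon$. ∎

**Proof of Lemma 4.** (a) Given the pilot, the factors of a monomial are independent and unbiased, with variance at most $1/(n_0W^2)\le1$. Each has $L^2$ norm at most $1+|u(F)|$. Sum over the monomials with the triangle inequality.

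(b) Massart (1990) proves that $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ for a sample of size $n$. Thus $\mathbb P(\xi>s)\le2e^{-2AKs^2}$. Choose $\lambda=\lambda(B)$ with $B(1+s)\le e^{\lambda s}$ for all $s\ge1/4$. Summing over the slices $j/4<\xi\le(j+1)/4$ gives
$$\mathbb E\big[(B(1+\xi))^{2K}\mathbf 1_{\xi>1/4}\big]\le2\sum_{j\ge1}e^{(\lambda-A/8)Kj}.$$
For large $A$ this is at most $\zeta^2$, uniformly in $K$. The first two claims follow, the second by the Cauchy–Schwarz inequality. Also $\mathbb ES^2\le(5B/4)^{2K}+\zeta^2\le(2B)^{2K}$. ∎

**Proof of Lemma 5.** Partition $\mathcal X$ into cubes of side $2^{-n}$, and give all points of a cube the same mark, independently across cubes. This defines a random environment. It can be coupled with the marked experiment so that the two agree unless two distinct sampled or returned points share a cube.

The marked experiment does not depend on $n$ and involves at most $T+1$ points. The probability of disagreement therefore tends to $0$ as $n\to\infty$. For large $n$, the average of $\mathbb P(r_T>\epsilon)$ over the random environment exceeds $1/3$. So does its value at some realization. ∎

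**Proof of Lemma 6.** The density of $Q_t^{\otimes m}$ with respect to $Q_0^{\otimes m}$ is $\sum_{j=0}^mE_j(t)$, where
$$E_j(t)=\sum_{|I|=j}\prod_{i\in I}h_t(y_i).$$
For $j\le k$, $E_j$ has degree at most $rk$ in $t$, so it has the same mean under both priors. If $k=m$, the mixtures are therefore equal.

Otherwise $k\ge\log T$. Since $h_t$ is centered under $Q_0$, the products are orthogonal in $L^2(Q_0^{\otimes m})$. Using $\binom mj\le(em/j)^j$ and $0.0064\,e<e^{-4}$, we get
$$\Big\|\sum_{j>k}E_j(t)\Big\|_2^2\le\sum_{j>k}\binom mj\Big(\frac{0.0064\,k}m\Big)^j\le\sum_{j>k}e^{-4j}\le e^{-4k}.$$
The total variation distance is thus at most $e^{-2k}\le T^{-2}$. ∎

### A.2 Proofs for quantiles

**Proof of Proposition 7.** For a polynomial $p$ of degree at most $k$, Lagrange interpolation gives $p(t_*)=\sum_{j=0}^ka_jp(t_j)$, with
$$a_j=\prod_{0\le i\le k,\ i\ne j}\frac{s+i^2}{i^2-j^2}.$$
The measures $\sum_ja_j^+\delta_{t_j}$ and $\delta_{t_*}+\sum_ja_j^-\delta_{t_j}$ thus have the same moments of orders $0,\dots,k$. Let $\pi_{\rm good}$ and $\pi_{\rm bad}$ be their normalizations, and note that $a_0>0$. For $j\ge1$,
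$$\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}=2\prod_{i=1}^j\Big(1-\frac j{k+i}\Big)\le2e^{-j^2/(2k)}.$$
Since $\prod_{i\ge1}(1+s/i^2)\le e^{2s}$, it follows that $|a_j|\le2se^{2s}j^{-2}e^{-j^2/(2k)}$. The sum in (2) is at most $se^{2s}\pi^2/3\le1/10$. ∎

**Proof of Theorem 8.**

*Step 1: the environments.* Take $s=\min(1/40,b2^{-\gamma})$ in Proposition 7. Let $x_1,x_2$ be opposite corners of $\mathcal X$. The balls $\mathcal B_i=\{\|x-x_i\|<1/2\}$ are disjoint. Put $\Delta(x)=b\min_i\|x-x_i\|^\gamma$.

A point $x$ of type $t$ has the following law. With probability $\tau+t$, the output is uniform on the lower interval $[\frac14-\Delta(x),\frac12-\Delta(x)]$. Otherwise it is uniform on the upper interval $[\frac12-\Delta(x),\frac12-\frac12\Delta(x)]$. At $x_1$ and $x_2$, the upper interval is replaced by $[\frac12,\frac34]$. For $|t|\le w$ the density is at least $2\bar\tau$ on its support, so (1) holds.

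In marked experiment $i\in\{1,2\}$, the point $x_i$ has type $0$ and the other corner $x_{3-i}$ has type $t_*$. The remaining points draw their types from $\pi_{\rm good}$ inside $\mathcal B_i$ and from $\pi_{\rm bad}$ outside.

Whatever the marks, $g(x_i)=1/2$. Every other point of type $t\le0$ has $\frac12-\Delta(x)\le g(x)\le\frac12-\frac12\Delta(x)$. A point of type $t_*$ has
$$g(x)=\frac12-\Delta(x)-\frac{t_*}{4(\tau+t_*)}.\tag{5}$$
Such a point lies outside $\mathcal B_i$, and the last term of (5) is at most $s\le b\|x-x_i\|^\gamma$. Hence $g^*=1/2$ and Assumption 1 holds with $x^*=x_i$. Since $g^*-g\ge\Delta/2$, Assumption 2 holds with $d=0$.

*Step 2: the strategy cannot identify the region.* At each newly sampled point, couple the first $m$ outputs of the two experiments optimally. Away from $x_1$ and $x_2$, the coupling fails with probability at most $T^{-2}$, by Lemma 6 with $r=1$ and $|h_t|\le w/\bar\tau$.

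At $x_1$ or $x_2$, the Kullback–Leibler divergence per output is at most $t_*^2/(\tau(1-\tau))$. By Pinsker's inequality, the coupling fails there with probability at most $t_*\sqrt{m/\bar\tau}\le0.01$. The laws of $\hat x$ are therefore within $1/T+0.02\le0.07$ in total variation. We fix an experiment $i$ in which $\mathbb P(\hat x\notin\mathcal B_i)\ge0.465$.

*Step 3: the strategy cannot pick a good point in the decoy.* Put $p=\tau+t_*$. At a given point, let $\nu_n$ count those of its first $n$ outputs that fall in the lower interval. Given the type $t$, Hoeffding's maximal inequality yields
$$\mathbb P\Big(\max_{n\le m}\big(n(\tau+t)-\nu_n\big)>\sqrt{mk}\Big)\le e^{-2k},$$
and the event is empty when $k=m$. In both cases its probability is at most $T^{-2}$. Moreover $m(p-t)\le2wm\le\sqrt{mk}$. So with probability at least $0.95$, the data observed at every point satisfy
$$np-\nu_n\le2\sqrt{mk}.\tag{6}$$

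For such data and $j\ge1$, the likelihood ratio of $t_j$ to $t_*$ is
$$\Big(1-\frac{t_*-t_j}p\Big)^{\nu_n}\Big(1+\frac{t_*-t_j}{1-p}\Big)^{n-\nu_n}\le\exp\Big(\frac{(t_*-t_j)(np-\nu_n)}{p(1-p)}\Big)\le e^{0.16j^2/k}.$$
Here we used $t_*-t_j\le2wj^2/k^2$ and $p(1-p)\ge\bar\tau/4$.

The marks are independent, and the strategy sees them only through the outputs. The posterior of a type given the whole history therefore involves only the outputs at that point. Suppose that (6) holds and $\hat x\notin\mathcal B_i$. By (2), $\hat x$ has type $t_*$ with posterior probability at least $10/11$. This includes the cases where $\hat x$ was never sampled or equals $x_{3-i}$. By (5),
$$\mathbb P(r_T\ge t_*/4)\ge(0.465-0.05)\cdot\tfrac{10}{11}>\tfrac13.$$
Since $t_*=s\bar\tau\omega/100$, Lemma 5 concludes the proof. ∎

**Proof of Proposition 9.** Put $R=24/\eta$, $K=2\ell$, $W=\ell^2\epsilon$, and
$$u(F)=\frac{F(\theta-2\epsilon)-\tau}W,\qquad p(u)=\mathrm{Ch}_\ell(1+2u)^2.$$
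Let $S=0$ if $u(\hat F_0)<-1/2$, and $S=R$ if $u(\hat F_0)>1/2$. Otherwise let $S$ be the block estimate of $p(u(F))$. In this last case $|u(F)|\le1/2+\xi$, and $|p|_1\le6^K$ by (4). By Lemma 4(a), the hypothesis of Lemma 4(b) holds with $B=R$. We take $A=A(R,1/2)$.

On $\{\xi\le1/4\}$, the conditional mean $\bar S$ of $S$ given the pilot is nonnegative and behaves as follows.

- If $\Gamma\le\epsilon$, then $u(F)<0$. Either $S=0$, or $\bar S=p(u(F))$ with $u(F)\in[-3/4,0]$. Thus $\bar S\le1$.
- If $\Gamma>\kappa\epsilon$, then $(\kappa-2)\epsilon\le1$, and (1) gives $u(F)\ge R/\ell^2$. The case $u(\hat F_0)<-1/2$ is excluded. Since $\mathrm{Ch}_\ell(1+x)\ge1+\ell^2x$ for $x\ge0$, we get $\bar S\ge R$.

By Lemma 4(b), we always have $\mathbb ES\ge-1/2$. In the first case $\mathbb ES\le3/2$, and in the second $\mathbb ES\ge(R-1)/2$. Hence $Z_\theta=(S+1/2)/2$ is a gap statistic with $V\le e^{C\ell}$. It uses $2K\lceil A/W^2\rceil\le C(\ell+\epsilon^{-2}\ell^{-3})$ outputs. ∎

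### A.3 Proofs for CVaR

**Proof of Proposition 10.** We construct the laws on $[0,3]$ and divide the outputs by $6$ at the end. Let $N=2k+1$ and
$$\varphi(s)=1+s+\frac{\sin(2\pi Ns)}{4\pi N}.$$
This is an increasing bijection from $[0,1]$ to $[1,2]$, with derivative in $[1/2,3/2]$. The law $Q_t$ has three parts:

- mass $\tau-wt$, uniform on $[0,1]$;
- mass $w$, distributed as $\varphi(U)$ with $U$ uniform on $[0,1]$;
- the density $1-\tau-w+wt+6w(t^2-3t)(y-\frac52)$ on $[2,3]$.

The last density is at least $1-\tau-7w>0$, and the total mass is $1$. The function $h_t=dQ_t/dQ_0-1$ is quadratic in $t$, and
$$|h_t|\le\max\Big\{\frac w\tau,\frac{7w}{1-\tau-w}\Big\}\le0.08\sqrt{k/m}.$$
The $\tau$-quantile of $Q_t$ is $\varphi(t)$. Therefore
$$\begin{aligned}(1-\tau)\,\mathrm{CVaR}_\tau(Q_t)&=w\int_t^1\varphi+\frac52(1-\tau-w+wt)+\frac w2(t^2-3t)\\&=\frac52(1-\tau)-w-\frac{w\sin^2(\pi Nt)}{4\pi^2N^2}.\end{aligned}$$
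After rescaling, the CVaR has the form $a_0-\omega_0\sin^2(\pi Nt)$, with
$$\omega_0=\frac{w}{24\pi^2(1-\tau)N^2}\ge c\,\omega.$$

The priors come from additive secret sharing. Given $a$, let $\sigma\in[0,1/2]$ solve $\omega_0\sin^2(\pi\sigma)=a$. Draw $U_1,\dots,U_{N-1}$ independent and uniform on $[0,1)$. Let $U_N$ be the fractional part of $\sigma-\sum_{i<N}U_i$, and let $\pi_a$ be the law of $t=N^{-1}\sum_{i\le N}U_i$.

Then $Nt\in\sigma+\mathbb Z$, which proves the second claim. Any $N-1$ of the $U_i$ are independent and uniform, whatever $\sigma$ is. Expanding $t^j$ for $j\le N-1=2k$ proves the first claim. ∎

**Proof of Theorem 11.**

*Step 1: the environments.* Put $r=(2\epsilon/b)^{1/\gamma}$. For a small enough constant in the statement, $2\epsilon\le\omega_0$ and $r\le1/4$. Let $L=\max\{2,\lfloor r^{-\gamma d/D}/2\rfloor\}$ and $M=L^D$. Then
$$2rL\le1,\qquad 4^{-D}r^{-\gamma d}\le M\le2^Dr^{-\gamma d}.$$
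Tile $[0,2rL]^D$ by $M$ cubes of side $2r$, with centers $x_i$ and interiors $\mathcal B_i$. Put
$$\Delta(x)=b\min_j\|x-x_j\|^\gamma,\qquad e_i(x)=b(r^\gamma-\|x-x_i\|^\gamma)^+,\qquad e_0=0.$$

In marked experiment $i\in\{0,\dots,M\}$, the mark $(U_1,\dots,U_{N-1})$ of $x$ determines a type $t$ with law $\pi_{e_i(x)}$. The outputs at $x$ follow $Q_t$ shifted by $\Delta(x)$. Whatever the marks, $g=1-a_0-\Delta+e_i$, which has the stated continuity. Experiment $0$ serves only as a reference.

For $i\ge1$,
$$g^*-g(x)=\Delta(x)+b\min(r,\|x-x_i\|)^\gamma.$$
So Assumption 1 holds with $x^*=x_i$, and the regret is at least $2\epsilon$ outside $\mathcal B_i$.

To check Assumption 2, consider the set $\{g^*-g\le bs^\gamma\}$. If $s<r$, it lies in one ball of radius $s$. If $s\ge r$, it lies in $[0,2rL+s]^D$. Since $\gamma d\le D$, the number of balls of radius $s$ needed to cover it is at most
$$(2+Lr/s)^D\le C\big(1+M(r/s)^D\big)\le C(1+s^{-\gamma d}).$$
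Each of these is covered by $\lceil b^{-1/\gamma}\rceil^D$ balls of radius $b^{1/\gamma}s$. Assumption 2 follows, with a constant that depends only on $D,\beta,\gamma$.

*Step 2: coupling.* Call a point *heavy* if it is sampled more than $m$ times. Modify the strategy so that it stops, with an arbitrary output, just before it would create its $\lceil M/4\rceil$-th heavy point. Its heavy points and its output then meet at most $\lceil M/4\rceil\le M/2$ of the $\mathcal B_i$. Hence there is an $i\ge1$ such that, in experiment $0$, they avoid $\mathcal B_i$ with probability at least $1/2$.

Couple experiments $0$ and $i$. Outside $\mathcal B_i$, use identical output sequences. At each new point of $\mathcal B_i$, couple the first $m$ outputs with failure probability at most $T^{-2}$, by Lemma 6. If no coupling fails and run $0$ has no heavy point in $\mathcal B_i$, the two runs coincide. In experiment $i$, therefore,
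$$\mathbb P(\hat x\notin\mathcal B_i)\ge\tfrac12-\tfrac1T>\tfrac13.$$

By Lemma 5, the modified strategy has $\mathbb P(r_T>\epsilon)>1/3$ in some environment. On this event, the original strategy either has the same regret or creates at least $M/4\ge c\,\epsilon^{-d}$ heavy points. ∎

**Proof of Proposition 12.** Let $\rho_j=1.1^{-j}$, and let $J$ be the largest integer with $\rho_{J+1}\ge2\sigma$. Then $J\ge1$ and $\rho_J<3\sigma$. For $1\le j\le J$, write $i=J+1-j$ and $\delta_j=\zeta2^{-i}/12$.

*Step 1: polynomial coins.* We construct polynomials $A_j:[0,1]\to[0,1]$, of degree at most $C\rho_j^{-1/2}\log(1/\delta_j)$, such that
$$A_j\ge1-\delta_j\ \text{ on }[0,\rho_{j+1}],\qquad A_j\le\delta_j\ \text{ on }[\rho_j,1].$$

Let $\chi$ equal $1$ below $\sqrt{\rho_{j+1}}$, equal $0$ above $\sqrt{\rho_j}$, and be affine in between. The even $2\pi$-periodic function $\phi\mapsto\chi(|\sin(\phi/2)|)$ is $C\rho_j^{-1/2}$-Lipschitz. Jackson's theorem states that an $L$-Lipschitz $2\pi$-periodic function is within $CL/n$ of a trigonometric polynomial of degree $n$. Our function is thus within $1/4$ of one of degree $C\rho_j^{-1/2}$, which we may take even.

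This approximation is an algebraic polynomial $p$ in $u=\sin^2(\phi/2)$. The polynomial $\frac23(p+\frac14)$ maps $[0,1]$ into $[0,1]$. It is at least $2/3$ on $[0,\rho_{j+1}]$ and at most $1/3$ on $[\rho_j,1]$. Let $A_j$ be the probability of a majority of heads among $\lceil18\log(1/\delta_j)\rceil$ coins with this bias. Hoeffding's inequality gives the required bounds.

A *flip of level $j$ at $z$* says "low" with probability $A_j(v(z))$, and "high" otherwise. It is *wrong* if it says low while $v(z)\ge\rho_j$, or high while $v(z)\le\rho_{j+1}$.

*Step 2: the search.* Start from the interval $[0,1]$. In each round, flip at both trisection points of the current interval, at levels $j=1,2,\dots,J$ in turn. Stop at the first level where a flip says high.

- If there is no such level, accept.
- Otherwise, select a point that said high (the left one if both did) and discard the outer third on its side. The *label* of the round is the pair (side, level).
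- If this label has occurred before, reject. Otherwise start a new round.

Let $\Pi(v)$ be the probability of acceptance.

*Step 3: degree and coefficients.* There are $2i$ labels of level at least $j$. On every path, at most $2i+1$ rounds therefore reach level $j$, and there are at most $6i$ flips of that level. Since $\rho_j\ge2\sigma\,1.1^i$, the degrees along any path sum to at most
$$\sum_{i\ge1}6i\cdot C\sigma^{-1/2}1.1^{-i/2}\log(12\cdot2^i/\zeta)\le C_\zeta\ell.$$
Let $K$ be the largest such sum. Then $\Pi$ is a polynomial of degree at most $K$ in finitely many values of $v$.

A polynomial of degree $n\ge1$ that is bounded by $1$ on $[0,1]$ has coefficients bounded by $2$ in the basis $\mathrm{Ch}_j(2u-1)$. By (4), its norm $|\cdot|_1$ is at most $3\cdot6^n\le18^n$. At each node of the decision tree, the acceptance probability has the form $A_j\Pi_{\rm low}+(1-A_j)\Pi_{\rm high}$. Induction gives $|\Pi|_1\le36^K$.

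*Step 4: correctness.* The probability that some flip is wrong is at most $\sum_i6i\,\zeta2^{-i}/12\le\zeta$. Assume that none is wrong. If $\min v\ge3\sigma>\rho_J$, no flip of level $J$ says low, so the search rejects.

Now let $v_*=v(z_*)=\min v\le\sigma$. Consider a round whose interval contains $z_*$ and which stops at level $j$. Let $z$ be the selected point, $z'$ the other trisection point, and $e$ the discarded endpoint. Then
$$v(z)>\rho_{j+1}\ge2v_*,\qquad \max\{v(z),v(z')\}\le\rho_{j-1}=1.21\,\rho_{j+1}.$$
If $z_*$ lay in the discarded third, convexity would give
$$v(z)\le\tfrac12\big(v_*+v(z')\big)\le\tfrac12(0.5+1.21)\,v(z),$$
which is impossible. So $z_*$ stays in the interval.

The point $z$ is then a convex combination of $e$ and $z_*$, with weight at least $1/3$ on $z_*$. Hence $v(z)\le\frac13v_*+\frac23v(e)$, which gives $v(z)\le0.8\,v(e)$. The values at successive endpoints on one side thus decrease by a factor of at least $1.25$. No two of them lie in the same interval $(\rho_{j+1},1.21\rho_{j+1}]$. No label repeats, and the search accepts. ∎

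**Proof of Proposition 13.** Take $\sigma,\Pi,K$ from Proposition 12 with $\zeta=\eta/25$. Put $W=(1-\tau)\epsilon/\sigma$ and
$$v_F(z)=\frac{1-\tau}W\big(\theta-1+\Lambda_F(z)\big).$$
Each $v_F(z)$ is a coordinate. The function $v_F$ is continuous and convex, with minimum $\sigma\Gamma/\epsilon\ge0$. Since $\mathbb E(Y-z)^+=\int_z^1(1-F)$, we have $|v_{\hat F_0}-v_F|\le\xi$.

Let $I=\{z\in[0,1]:v_{\hat F_0}(z)\le1/2\}$, which is a closed interval. If $I$ is empty, set $S=0$. Otherwise, parametrize $I$ affinely by $[0,1]$ and let $S$ be the block estimate of $\Pi(v_F|_I)$. On $I$ we have $0\le v_F\le1/2+\xi$. By Lemma 4(a), the hypothesis of Lemma 4(b) holds with $B=54$. We take $A=A(54,\zeta)$.

On $\{\xi\le1/4\}$, the function $v_F$ maps $I$ into $[0,1]$. The conditional mean $\bar S$ of $S$ then lies in $[0,1]$ and behaves as follows.

- If $\Gamma\le\epsilon$, a minimizer of $v_F$ belongs to $I$, because $\sigma+\xi\le1/2$. Thus $\bar S\ge1-\zeta$.
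- If $\Gamma>3\epsilon$, then $\bar S\le\zeta$.

By Lemma 4(b), we always have $\mathbb ES\le1+\zeta$. In the first case $\mathbb ES\ge1-3\zeta$, and in the second $\mathbb ES\le2\zeta$. Since $(1-\zeta)/(4\zeta)\ge6/\eta$, the family
$$Z_\theta=\frac{1+\zeta-S}{4\zeta}$$
is a gap statistic with $V\le e^{C\ell}$. It uses $2K\lceil A/W^2\rceil\le C(\ell+\epsilon^{-2}\ell^{-3})$ outputs. ∎

### A.4 Proof of the main theorem

**Proof of Theorem 1.** The lower bounds are Theorems 8 and 11.

For the upper bound, let $\ell=\lfloor c_1k\rfloor$ for a small constant $c_1$, and suppose that $\ell\ge1$. Put $\epsilon=C_1m^{-1/2}\ell^{-3/2}$ for a large constant $C_1$. Then $\epsilon$ is of order $\omega$. We may assume $\epsilon\le\min(1,\beta)$, since the regret never exceeds $1$.

For every accuracy $\epsilon'\ge\epsilon$, Propositions 9 and 13 give
$$n\le C(c_1+C_1^{-2})\,m\le m,\qquad nV\le e^{C\ell}\max(1,\epsilon'^{-2}).$$
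By Proposition 3, regret $C\epsilon$ is reached with a budget of at most
$$Ce^{C\ell}\epsilon^{-d-2}\log(2/\epsilon)\le C\,T^{2Cc_1+\alpha(d+2)/2}(\log T)^C.$$
Choose $c_1$, depending on $\alpha$, so that the exponent of $T$ is less than $1$. The budget is then at most $T$ for all $T\ge T_0(\alpha)$.

In the remaining cases, $T<T_0$ or $k<1/c_1$. Since $m\le T^\alpha$, the cap $m$ is then bounded. As $\omega\ge m^{-2}$, the bound $r_T\le1$ suffices.

Finally, taking $\ell=1$ and $\epsilon=C\big((\log T/T)^{1/(d+2)}+m^{-1/2}\big)$ in the same argument gives the bound stated after the theorem. ∎
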